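# A Reverse Chernoff Bound for Risk-Seeking EVaR in Recoverable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-seeking agent maximizes the Entropic Value at Risk (`EVaR`) in order to obtain very high returns with non-negligible probability. However, `EVaR` is a Chernoff upper bound on a quantile of the return, and raising an upper bound need not raise the quantile. We prove the missing converse. In every finite Markov decision process with rewards in $[0,1]$ and diameter $D$, some policy earns at least the optimal $\mathrm{EVaR}_\alpha$ minus $6D+2$ with probability at least $c\alpha/\log(e/\alpha)$. The constant $c$ is absolute, so the loss does not otherwise depend on the horizon, the discount factor or the size of the model. The result extends to terminating tasks under a recoverability assumption. The logarithmic factor is optimal up to a constant when termination is allowed, and its exponent is optimal already for $D=1$. A loss of order $D$ in the return is also necessary. Our policy splices two exponential-utility policies, and we exhibit a process in which every `EVaR`-optimal policy fails. In undiscounted processes whose stationary policies have bounded expected hitting times, no splicing is needed: a stationary `EVaR` maximizer competes in the same sense with all history-dependent policies.

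## 1 Introduction

Reinforcement learning (RL) usually evaluates a policy in a Markov decision process (MDP) by its expected return. In search, design and competition, only the best of many attempts may count. The relevant quantity is then the return that can be reached with a small probability $\alpha$. This is a difficult objective, because its optimal policies generally depend on the accumulated reward.

Ganguly et al. (2025) propose to maximize the right-tail `EVaR` instead. It is built from exponential moments, and they give a multi-timescale algorithm for optimizing it. In risk-averse control, this substitution is safe, because the agent maximizes a *lower* bound on the quantile of interest. In risk-seeking control, the agent maximizes an *upper* bound. Even exact optimization therefore leaves open whether a high return will ever be observed. This paper determines what a large `EVaR` guarantees when the agent can recover from bad states.

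**Risk Measures:** For a bounded random variable $X$ and $\alpha\in(0,1)$, we use the right-tail measures

$$\mathrm{VaR}_\alpha(X)=\sup\{y:\mathbb P(X\ge y)\ge\alpha\},\qquad \mathrm{CVaR}_\alpha(X)=\frac1\alpha\int_0^\alpha \mathrm{VaR}_u(X)\,du,$$

$$\mathrm{EVaR}_\alpha(X)=\inf_{\beta>0}\frac{\log\mathbb E[e^{\beta X}]+\rho}{\beta},\qquad\text{where }\rho=\log\frac1\alpha .$$

They satisfy $\mathrm{VaR}_\alpha\le\mathrm{CVaR}_\alpha\le\mathrm{EVaR}_\alpha$. The dual representation of Ahmadi-Javid (2012) gives

$$\mathrm{EVaR}_\alpha(X)\ge\mathbb E_{\mathbb Q}[X]\quad\text{whenever }\mathrm{KL}(\mathbb Q\|\mathbb P)\le\rho. \tag{1}$$

**Problem Statement:** We consider an MDP with finitely many states and actions and a fixed initial state $s_0$. Action $a$ in state $s$ produces a reward $r\in[0,1]$ and a next state $s'$ according to a finitely supported law $P(r,s'|s,a)$. There may be a *terminal* state, which is absorbing and pays zero. All other states are *live*. For a horizon $T\ge1$ and a discount factor $\gamma\in(0,1]$, let

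$$R_{i:k}=\sum_{t=i}^{k-1}\gamma^tr_t,\qquad R=R_{0:T}.$$

Policies may be randomized and history-dependent. We write $\mathbb P^\pi_{k,s}$ for the law of the process started in $s$ at time $k$, and $\mathbb P^\pi=\mathbb P^\pi_{0,s_0}$. We write $\mathrm{EVaR}_\alpha(\pi)$ for the `EVaR` of $R$ under $\mathbb P^\pi$, and $\mathrm{EVaR}^*_\alpha$ for its maximum over all policies. The same notation applies to `VaR` and `CVaR`. The MDP has *diameter* at most $D$ if every state can be reached from every other state, by some policy, in expected time at most $D$.

We ask with what probability a return close to $\mathrm{EVaR}^*_\alpha$ can be obtained, and by which policy.

**Related Literature:** Dynamic programming for exponential utility is due to Howard & Matheson (1972). Hau et al. (2023) use it to optimize the risk-averse `EVaR`. Marthe et al. (2025) use it as a proxy for lower-tail objectives and assess the proxy experimentally. The duality between upside probabilities and risk-seeking control was developed by Pham (2003). It identifies the exponential rate as $T\to\infty$, under a differentiability hypothesis.

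For independent sums, the accuracy of the Chernoff bound is well understood (Bahadur & Rao, 1960; Talagrand, 1995). For a fixed Markov chain, exact asymptotics are known (Miller, 1961; Kontoyiannis & Meyn, 2003). The closest finite-horizon results also concern uncontrolled chains. The method of types loses a power of $T$ that grows with the number of states (Davisson et al., 1981). The two-sided bounds of Watanabe & Hayashi (2017) involve spectral data of the tilted chain, and Moulos & Anantharam (2019) prove upper bounds. To our knowledge, our main inequality is new even for Markov chains.

Our proof uses Cramér's exponential change of measure. Bounding the span of a value function by the diameter is an idea from Jaksch et al. (2010). Our interpolation between two independent trajectories is in the spirit of the canonical paths of Jerrum & Sinclair (1989).

**Our Contribution:** Under a recoverability assumption, we prove a reverse Chernoff bound whose losses do not depend on the horizon (Theorem 1). It shows that the optimal `EVaR`, `CVaR`, `VaR` and best-of-$N$ values agree, up to an additive shift and a logarithmic change of level (Corollary 1). We give conditions under which the `EVaR` maximizer itself has this guarantee (Theorem 2). Finally, we show that the logarithm, the shift and the change of policy are all needed in general (Theorems 3 and 4).

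## 2 Proposed Method

The usual lower-bound argument tilts the process until its *mean* return equals the target. It then needs the tilted return to concentrate, which can fail under control. We instead tilt until the *median* equals the target. We then join the beginning of a trajectory that ends above the target to the end of one that finishes below it. As the junction moves through time, the combined return must cross the target.

### 2.1 Recoverability

Joining two trajectories requires that one state can stand in for another.

**Assumption 1.** *There are $\Delta\ge0$ and $p\in(0,1]$ with the following property. For every time $k\le T$, live state $s$, state $s'$ and policy $\pi$, some policy $\pi'$ satisfies*

$$\mathbb P^{\pi'}_{k,s}(R_{k:T}\ge z-\Delta)\ \ge\ p\,\mathbb P^{\pi}_{k,s'}(R_{k:T}\ge z)\qquad\text{for all }z\in\mathbb R.$$

We say that $\pi'$ *imitates* $\pi$ from $s'$. No recovery from the terminal state is required.

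**Lemma 1.** *Assumption 1 holds in each of the following cases.*

1. *From every live state, every other live state can be reached within $\Delta$ steps with probability at least $p$.*
2. *The diameter is at most $D$, and $(\Delta,p)=(2D,\tfrac12)$.*
3. *There is one action per state, $\Delta$ is an integer, and the $\Delta$-step state kernel satisfies $P^\Delta(s,\cdot)\ge pP^\Delta(s',\cdot)$ for all live $s,s'$.*

*Proof.* The requirement is trivial when $s'$ is terminal. In case 1, travel to $s'$, which takes a random number $\eta$ of steps. Then run $\pi$ as though the time were $k$, letting the process continue beyond $T$. Given $\eta<\infty$, these rewards have the same law as under $\mathbb P^\pi_{k,s'}$. Put $w_t=\gamma^t\mathbf 1\{t<T\}$. The weights are nonincreasing, so the delay reduces the return by at most

$$\sum_{t\ge k}(w_t-w_{t+\eta})\le\eta. \tag{2}$$

This proves case 1. Case 2 follows by Markov's inequality. In case 3, discard the first $\Delta$ rewards. $\square$

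### 2.2 Exponential Tilting

Fix $\beta>0$ and let $V_k(s)=\log\max_\pi\mathbb E^\pi_{k,s}[e^{\beta R_{k:T}}]$. Then $V_T=0$ and

$$e^{V_k(s)}=\max_a\sum_{r,s'}P(r,s'|s,a)\,e^{\beta\gamma^kr+V_{k+1}(s')}. \tag{3}$$

A deterministic Markov policy is *greedy* for $\beta$ if it attains this maximum at every $(k,s)$.

The attainable laws of $R$ form a compact convex set. The function $x(\log\mathbb E[e^{R/x}]+\rho)$ is concave in the law. It is convex in $x>0$ (Ganguly et al., 2025, Proposition 1). Sion's minimax theorem therefore gives

$$\mathrm{EVaR}^*_\alpha=\inf_{\beta>0}\frac{V_0(s_0)+\rho}{\beta}. \tag{4}$$

Along a trajectory, define

$$L_k=\beta R_{0:k}+V_k(s_k)-V_0(s_0).$$

Under a greedy policy $\pi$, Eq. (3) says that $e^{L_k}$ is a martingale starting at one. The *tilted law* of $\pi$ is defined by $d\mathbb Q=e^{L_T}d\mathbb P^\pi$. For every stopping time $\sigma\le T$, its density on the history $\mathcal F_\sigma$ is $e^{L_\sigma}$. Moreover, for every random variable $X$,

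$$\mathbb E_{\mathbb Q}\big[e^{-(L_T-L_\sigma)}X\,\big|\,\mathcal F_\sigma\big]=\mathbb E^\pi[X\mid\mathcal F_\sigma]. \tag{5}$$

Taking $X=1$ and applying Markov's inequality, we obtain

$$\mathbb Q(L_T-L_\sigma\le-u)\le e^{-u}\qquad\text{for all }u\in\mathbb R. \tag{6}$$

Thus $L$ rarely falls far under the tilted law. Recoverability prevents it from jumping upwards.

**Lemma 2.** *Let Assumption 1 hold and put $b=\beta\Delta+\log(1/p)$. For every live $s$, every $s'$ and all $k\le k'\le T$,*

$$V_{k'}(s')\le V_k(s)+b.$$

*Consequently, $L_{k+1}-L_k\le\beta+b$ for all $k<T$.*

*Proof.* Rewards are nonnegative and their weights are nonincreasing, so $V_{k'}(s')\le V_k(s')$. Integrating Assumption 1 against $\beta e^{\beta z}dz$ gives $e^{\beta\Delta+V_k(s)}\ge pe^{V_k(s')}$. This proves the first claim. The second follows from it at live states, and $L$ is constant after termination. $\square$

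For the rest of the construction, we fix the target $y$ and the corresponding value $\ell$ of $L_T$:

$$y=\mathrm{EVaR}^*_\alpha-2\Delta-2,\qquad \ell=\beta y-V_0(s_0).$$

By Eq. (4), every $\beta>0$ satisfies

$$\ell\le\rho-2\beta(\Delta+1). \tag{7}$$

We may therefore choose $\beta$ freely, and we choose it by a median condition.

**Lemma 3.** *At least one of the following holds.*

1. *Some policy $\pi$ that is greedy for $\beta=1/T$ has $\mathbb P^\pi(R\ge y)\ge 1/(2e)$.*
2. *There are two policies $\pi^+,\pi^-$, greedy for the same $\beta$ and possibly equal, whose tilted laws satisfy $\mathbb Q^+(R\ge y)\ge\frac12$ and $\mathbb Q^-(R\le y)\ge\frac12$.*

*Proof.* Let $B^+$ be the set of $\beta\ge1/T$ for which some greedy policy has $\mathbb Q(R\ge y)\ge\frac12$. Define $B^-$ likewise, with the event $\{R\le y\}$. These sets cover $[1/T,\infty)$. They are closed, since there are finitely many deterministic Markov policies and all quantities involved are continuous in $\beta$.

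By Eqs. (6) and (7), $\mathbb Q(R\le y)=\mathbb Q(L_T\le\ell)\le e^{\rho-2\beta}$. Hence all large $\beta$ lie in $B^+$. If $1/T\in B^+$, the first alternative holds, because $L_T\le1$ at that value of $\beta$. Otherwise both sets are nonempty, and they intersect by connectedness. $\square$

### 2.3 Policy Splicing

In the second case of Lemma 3, we use the following policies.

---

**Algorithm 1** Spliced policy $\pi_j$

**Require:** target $y$; $\beta,\pi^+,\pi^-$ from Lemma 3; an integer level $j\ge1$

1. Follow $\pi^+$ until the first time $k$ at which $L_k\ge j$, or $R_{0:k}\ge y$, or $k=T$.
2. If $R_{0:k}\ge y$ or $s_k$ is terminal, act arbitrarily from then on.
3. Otherwise, choose a state $s'$ that maximizes $\mathbb P^{\pi^-}_{k,s'}(R_{k:T}\ge z)$ for the remaining amount $z=y-R_{0:k}$. Then imitate $\pi^-$ from $s'$.

---

**Theorem 1** (Reverse Chernoff bound). *Let Assumption 1 hold, let $\alpha\in(0,1)$, and put*

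$$K(\alpha)=\frac{270}{p^3}\Big(6+\log\frac1{p\alpha}\Big).$$

*There is a policy $\pi$, either greedy or given by Algorithm 1, such that*

$$\mathbb P^\pi\big(R\ge \mathrm{EVaR}^*_\alpha-3\Delta-2\big)\ \ge\ \frac{\alpha}{K(\alpha)}.$$

*In particular, if the diameter is at most $D$, a return of at least $\mathrm{EVaR}^*_\alpha-6D-2$ is attainable with probability at least $\alpha/\big(2160\,(7+\log(1/\alpha))\big)$.*

*Proof.* (Sketch) Draw independent trajectories from $\mathbb Q^+$ and $\mathbb Q^-$. With probability at least $\frac14$, their returns lie on opposite sides of $y$. The spliced return then crosses $y$ as the junction moves from $0$ to $T$.

Summing over all junction times would cost a factor $T$. We inspect only the times at which the process $L$ of the first trajectory reaches a new integer. By Eq. (6), about $\log(1/(p\alpha))$ such times suffice. At a crossing, the likelihood ratio of the spliced trajectory is at most about $1/\alpha$. Early termination of the second trajectory requires a separate argument.

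The complete proof is in Appendix A.1. $\square$

The theorem ties the standard risk-seeking objectives to the single curve $\alpha\mapsto\mathrm{EVaR}^*_\alpha$. By Eqs. (3) and (4), this curve is computed without augmenting the state.

**Corollary 1.** *Under Assumption 1, the following hold.*

1. ***Quantiles:*** $\ \mathrm{VaR}^*_\alpha\le\mathrm{CVaR}^*_\alpha\le\mathrm{EVaR}^*_\alpha\le\mathrm{VaR}^*_{\alpha/K(\alpha)}+3\Delta+2.$

2. ***Tail probabilities:*** *Let $C(z)=\inf_{\beta>0}\max_\pi\mathbb E^\pi[e^{\beta(R-z)}]$. If $0<C(z)<1$, then*
$$\max_\pi\mathbb P^\pi(R\ge z)\le C(z)\le K(C(z))\,\max_\pi\mathbb P^\pi(R\ge z-3\Delta-2).$$

3. ***Equal levels:*** *Let $\mu^*=\max_\pi\mathbb E^\pi[R]$. If $\alpha K(\alpha)<1$, then*
$$\mathrm{VaR}^*_\alpha-\mu^*\ge\Big(1-\frac{\log K(\alpha)}{\log(1/\alpha)}\Big)\big(\mathrm{EVaR}^*_\alpha-\mu^*\big)-3\Delta-2 .$$

4. ***Best of $N$:*** *The best return among $N\ge2$ episodes has expectation at most $\mathrm{EVaR}^*_{1/N}$, even if the policies are chosen adaptively. For $\delta\in(0,1)$, the best of $\lceil NK(1/N)\log(1/\delta)\rceil$ independent episodes of a suitable policy is at least $\mathrm{EVaR}^*_{1/N}-3\Delta-2$ with probability at least $1-\delta$.*

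*Proof.* Part 1 is immediate. In part 2, the first inequality is Markov's. For the second, Eq. (4) gives $\mathrm{EVaR}^*_{C(z)}\ge z$, and Theorem 1 applies.

For part 3, apply Theorem 1 at the level $\alpha'=\alpha K(\alpha)$, and note that $K(\alpha')\le K(\alpha)$. Write $\log(1/\alpha')=t\rho$, where $t\in(0,1)$. Jensen's inequality gives $V_0(s_0)\ge\beta\mu^*$. Hence Eq. (4) yields $\mathrm{EVaR}^*_{\alpha'}\ge t\,\mathrm{EVaR}^*_\alpha+(1-t)\mu^*$.

For part 4, let $R^{(i)}$ be the return of episode $i$. Then

$$e^{\beta\,\mathbb E[\max_iR^{(i)}]}\le\sum_i\mathbb E\big[e^{\beta R^{(i)}}\big]\le Ne^{V_0(s_0)},$$

and Eq. (4) gives the upper bound. The lower bound follows from Theorem 1 and independence. $\square$

### 2.4 EVaR Maximizers

A stationary policy turns the MDP into one with a single action. In that MDP all policies induce the same law, so Theorem 1 becomes a statement about the given policy. This yields a guarantee for the optimization problem of Ganguly et al. (2025).

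**Theorem 2.** *Let $\Pi$ be a class of stationary randomized policies. Let $\hat\pi\in\Pi$ maximize $\mathrm{EVaR}_\alpha$ over $\Pi$ to within $\varepsilon$.*

1. *If the chain induced by $\hat\pi$ satisfies Assumption 1, then*
$$\mathrm{VaR}_{\alpha/K(\alpha)}(\hat\pi)\ \ge\ \mathrm{EVaR}_\alpha(\hat\pi)-3\Delta-2\ \ge\ \sup_{\pi\in\Pi}\mathrm{CVaR}_\alpha(\pi)-\varepsilon-3\Delta-2.$$

2. *Let $\gamma=1$ and let $\Pi$ contain all stationary randomized policies. Suppose that under each of them, all expected hitting times between states are at most $D$. Then, with $p=\frac12$ in $K$,*
$$\mathrm{VaR}_{\alpha/K(\alpha)}(\hat\pi)\ \ge\ \mathrm{EVaR}^*_\alpha-\varepsilon-8D-2\ \ge\ \mathrm{CVaR}^*_\alpha-\varepsilon-8D-2.$$

*Proof.* Part 1 is Theorem 1 for the induced chain. For part 2, Lemma 4 in Appendix A.2 gives a stationary policy whose `EVaR` is at least $\mathrm{EVaR}^*_\alpha-2D$. Now apply part 1 with $(\Delta,p)=(2D,\frac12)$. $\square$

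The benchmark in part 2 ranges over all history-dependent policies. In this setting, remembering the accumulated reward is worth at most a logarithmic factor in probability and $O(D+1)$ in return, at every horizon. The first inequality in part 1 does not use optimality, so it also applies when a gradient method stops at a local maximum.

## 3 Worst-Case Environments

We now test each loss in Theorem 1 on explicit environments. Throughout this section, $\gamma=1$.

### 3.1 The Logarithmic Factor

For a fixed distribution of independent rewards, the Chernoff bound overestimates a large-deviation probability by a factor of order $\sqrt{\log(1/\alpha)}$ (Bahadur & Rao, 1960). Either termination or control makes the worst case larger.

**Theorem 3.** *Fix any shift $h\ge0$ and any $\epsilon\in(0,1)$.*

1. *There is a terminating two-state chain, satisfying Assumption 1 with $\Delta=0$ and $p=1$, such that along a sequence of horizons and levels $\alpha\to0$,*
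$$\mathbb P(R\ge\mathrm{EVaR}^*_\alpha-h)\le\frac{2^{h+1}\alpha}{\log(1/\alpha)}.$$

2. *There is a sequence of MDPs of diameter one, with horizons and levels $\alpha\to0$, such that*
$$\max_\pi\mathbb P^\pi(R\ge\mathrm{EVaR}^*_\alpha-h)\le\frac{\alpha}{(\log(1/\alpha))^{1-\epsilon}}.$$

*Proof.* Part 1 is the familiar example of a geometric tail. The live state pays $1$ and then terminates with probability $\frac12$. Take $T=2n$, so that $\mathbb P(R=i)=2^{-i}$ for $1\le i<2n$. The uniform law on these values has mean $n$ and divergence $\log(1/\alpha)$ from the law of $R$, where $\alpha=(2n-1)2^{-n}$. By Eq. (1), $\mathrm{EVaR}^*_\alpha\ge n$. Finally,

$$\mathbb P(R\ge n-h)\le2^{h+1-n}=\frac{2^{h+1}\alpha}{2n-1},\qquad\text{and}\qquad\log(1/\alpha)\le 2n-1.$$

Part 2 uses rewards that fluctuate on many timescales. It is proved in Appendix A.3. $\square$

### 3.2 The Splice and the Shift

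An `EVaR` maximizer may toss one coin to choose between a safe regime and a risky one. The next result shows that this can be very poor for the quantile.

**Theorem 4.** *Let $M\ge1$, $T=n+1$ with $n\ge1$, and $\alpha=3^{-n/(8M)}$. Consider the inequality*

$$\mathbb P^\pi\Big(R>\mathrm{EVaR}^*_\alpha-\frac n{16M}\Big)\le\alpha^M. \tag{8}$$

1. *In a fixed three-state MDP of diameter one, every $\mathrm{EVaR}_\alpha$-optimal policy satisfies (8).*
2. *In some MDP of diameter at most $2T+1$, every policy satisfies (8).*

*Proof.* The states are *start*, *safe* and *risky*. From each state the agent may jump to any state for reward $0$. In the safe state it may instead stay, for reward $\frac12$. In the risky state it may instead stay, for reward $1$ with probability $\frac14$ and reward $0$ otherwise.

The first step is necessarily a jump. Put $X=2R-n$, which is the sum of $2r_t-1$ over the last $n$ steps. The expectation of $3^{2r-1}$ is $1$ for a stay and $\frac13$ for a jump. Hence $\mathbb E^\pi[3^X]\le1$, with equality only if almost surely no further jump occurs.

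Let $\delta=1/(4M)$. Consider the policy that chooses the risky state with probability $\delta$, chooses the safe state otherwise, and then stays. Under $d\mathbb Q=3^Xd\mathbb P$, these two probabilities are unchanged, and each risky step pays $1$ with probability $\frac34$. Thus $\mathbb E_{\mathbb Q}[X]=\delta n/2$ and $\mathrm{KL}(\mathbb Q\|\mathbb P)=\rho$. By Eq. (1),

$$\mathrm{EVaR}^*_\alpha\ge \frac n2+\frac n{16M}. \tag{9}$$

On the other hand, taking $\beta=2\log3$ gives, for every policy,

$$\mathrm{EVaR}_\alpha(\pi)\le\frac n2+\frac n{16M}+\frac{\log\mathbb E^\pi[3^X]}{2\log3}.$$

So an optimal policy never jumps after the first step. It can exceed $n/2$ only in the risky state. Markov's inequality applied to $3^{X/2}$ bounds the probability of this event by $(3/4)^{n/2}\le\alpha^M$. This proves part 1.

For part 2, keep only the jumps from start to safe and from start to risky. Add a zero-reward corridor of $T$ steps that leads from either of these two states back to start. The diameter is at most $2T+1$, and (9) still holds. Entering the corridor forfeits all remaining reward, so every policy has $\mathbb P^\pi(R>n/2)\le(3/4)^{n/2}$. $\square$

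Take $M=2$ and let $n$ grow. Part 1 shows that the policy in Theorem 1 cannot always be chosen `EVaR`-optimal. Part 2 shows that the shift must grow linearly with the diameter.

## 4 Conclusion

We have shown that in recoverable finite MDPs, the risk-seeking `EVaR` is an attainable return, up to a horizon-free shift and a logarithmic loss in probability. This justifies it as a surrogate for upper quantiles and for best-of-$N$ search. The guarantee belongs to the `EVaR` maximizer when its own chain is recoverable, and otherwise one switch of policy suffices. Our results concern the objective, and we do not bound the number of samples needed to learn these policies. Three questions remain: (1) whether the factor improves to $\sqrt{\log(1/\alpha)}$ for uncontrolled, non-terminating chains with bounded hitting times; (2) what the optimal dependence on $p$ is; and (3) whether the median condition of Lemma 3 can be tracked by a model-free stochastic approximation.

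## A Proofs

### A.1 Proof of Theorem 1

The return to be attained is $y-\Delta$. If $y\le0$, every policy attains it. If the first alternative of Lemma 3 holds, we are also done. We therefore assume that $y>0$, which implies that $s_0$ is live, and we take $\beta,\pi^+,\pi^-$ from the second alternative. Put

$$J=\Big\lceil\log\frac1{p\alpha}\Big\rceil+5,\qquad u=\log(10eJ),\qquad W=\max_{\pi\in\{\pi^+,\pi_1,\dots,\pi_J\}}\mathbb P^\pi(R\ge y-\Delta).$$

Under $\mathbf Q=\mathbb Q^+\otimes\mathbb Q^-$, we have two independent trajectories, marked by the superscripts $+$ and $-$. With $\min\emptyset=\infty$, define

$$\nu=\min\{k:R^+_{0:k}\ge y\}\wedge T,\qquad \sigma_j=\min\{k:L^+_k\ge j\}\wedge\nu,\qquad Y_k=R^+_{0:k}+R^-_{k:T}.$$

The times $\nu$ and $\sigma_j$ depend only on the plus trajectory. We have $\sigma_0=0$, and for $j\ge1$ the time $\sigma_j$ is the switching time of $\pi_j$. The definition of $L$ gives

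$$\beta(Y_k-y)+\ell=L^+_k+(L^-_T-L^-_k)+V_k(s^-_k)-V_k(s^+_k). \tag{10}$$

**Part I: A likely event.** Let $G$ be the event on which all of the following hold:

$$\text{(a) } R^-\le y\le R^+,\qquad\text{(b) } L^-_T-L^-_{\sigma_J}>-4,\qquad\text{(c) }\max_kL^-_k\le L^-_T+u .$$

Condition (a) has probability at least $\frac14$. Conditioning on the plus trajectory and applying Eq. (6) shows that (b) fails with probability at most $e^{-4}$.

Suppose that (a) holds and (c) fails. By (a) and Eq. (7), $L^-_T\le\ell\le\rho$. The event $L^-_T<-4$ has probability at most $e^{-4}$. Otherwise $L^-_T\in[i,i+1)$ for one of at most $J$ integers $i\in[-4,\rho]$. In that case $L^-$ reaches a value of at least $i+u$. From the first such time to time $T$, it falls by at least $u-1$. By Eq. (6), this has probability at most $e^{1-u}=1/(10J)$ for each $i$. Therefore

$$\mathbf Q(G)\ge\frac14-2e^{-4}-\frac1{10}>0.113. \tag{11}$$

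We split $G$ into $G_1$, on which $s^-_\nu$ is terminal, and $G_2$, on which $s^-_\nu$ is live.

**Part II: The minus trajectory has terminated.** On $G_1$, let $k<\nu$ be the last time at which the minus trajectory is live. It collects no reward after $r^-_k$, so

$$L^-_k-L^-_T=V_k(s^-_k)-\beta\gamma^kr^-_k.$$

By (c), $V_k(s^-_k)\le u+\beta$. Lemma 2 then gives $V_\nu(s^+_\nu)\le u+\beta+b$. By (a) and $y>0$, we also have $y\le R^+_{0:\nu}\le y+1$. Hence, using Eq. (7),

$$L^+_\nu\le\ell+2\beta+b+u\le\rho+\log(1/p)+u.$$

Changing measure at the stopping time $\nu$, we obtain

$$\mathbf Q(G_1)\le\frac{e^u}{p\alpha}\,\mathbb E_{\mathbb Q^+}\big[e^{-L_\nu}\mathbf 1\{R_{0:\nu}\ge y\}\big]=\frac{10eJ}{p\alpha}\,\mathbb P^{\pi^+}(R\ge y)\le\frac{10eJ}{p\alpha}\,W. \tag{12}$$

**Part III: The minus trajectory is live.** On $G_2$, the state $s^-_k$ is live for every $k\le\nu$. By Lemma 2,

$$V_k(s^+_k)-V_k(s^-_k)\le b\qquad\text{for }k\le\nu. \tag{13}$$

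We have $Y_{\sigma_0}=R^-\le y$, and we claim that $Y_{\sigma_J}\ge y$. If $\sigma_J=\nu$, this holds because $R^+_{0:\nu}\ge y$. Otherwise $L^+_{\sigma_J}\ge J$, and Eqs. (10), (13) and condition (b) give

$$\beta(Y_{\sigma_J}-y)\ge J-4-b-\ell\ge0.$$

The last inequality uses $\ell+b\le\log(1/(p\alpha))$, which follows from Eq. (7). Hence there is some $j\in\{1,\dots,J\}$ with

$$Y_{\sigma_{j-1}}\le y\le Y_{\sigma_j}.$$

Let $E_j$ be the part of $G_2$ on which these two inequalities hold. The events $E_1,\dots,E_J$ cover $G_2$.

We next bound the likelihood ratio on $E_j$. If $\sigma_j>\sigma_{j-1}$, then $L^+_{\sigma_{j-1}}\ge j-1$, while $L^+_k<j$ at time $k=\sigma_j-1$. Lemma 2 therefore gives

$$L^+_{\sigma_j}-L^+_{\sigma_{j-1}}\le1+\beta+b,$$

and this is trivially true when $\sigma_j=\sigma_{j-1}$. Applying Eqs. (10) and (13) at $k=\sigma_{j-1}$, and then Eq. (7), we find that on $E_j$,

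$$L^+_{\sigma_j}+\big(L^-_T-L^-_{\sigma_{j-1}}\big)\le\ell+1+\beta+2b\le\log\frac e{p^2\alpha}.$$

Let $A_j$ be the event that $s^+_{\sigma_j}$ is live or $R^+_{0:\sigma_j}\ge y$. Since $R^+\ge y$ on $G$ and the terminal state pays nothing, $E_j\subseteq A_j$. We conclude that

$$\mathbf 1_{E_j}\le\frac e{p^2\alpha}\;e^{-L^+_{\sigma_j}}\,\mathbf 1_{A_j}\;e^{-(L^-_T-L^-_{\sigma_{j-1}})}\,\mathbf 1\big\{R^-_{\sigma_j:T}\ge y-R^+_{0:\sigma_j}\big\}. \tag{14}$$

Define $g_k(z)=\max_{s'}\mathbb P^{\pi^-}_{k,s'}(R_{k:T}\ge z)$. For deterministic $i\le k$ and $z$, Eq. (5) and the Markov property of $\pi^-$ give

$$\mathbb E_{\mathbb Q^-}\big[e^{-(L_T-L_i)}\mathbf 1\{R_{k:T}\ge z\}\big]=\mathbb E_{\mathbb Q^-}\big[\mathbb P^{\pi^-}(R_{k:T}\ge z\mid\mathcal F_i)\big]\le g_k(z).$$

Apply this to (14), conditionally on the plus trajectory. Then change measure for the plus trajectory at $\sigma_j$. This yields

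$$\mathbf Q(E_j)\le\frac e{p^2\alpha}\,\mathbb E^{\pi^+}\big[\mathbf 1_{A_j}\,g_{\sigma_j}(y-R_{0:\sigma_j})\big].$$

The policy $\pi_j$ agrees with $\pi^+$ until $\sigma_j$. On $A_j$, its conditional probability of ending with $R\ge y-\Delta$ is at least $p\,g_{\sigma_j}(y-R_{0:\sigma_j})$. Indeed, either it has already reached $y$, or it is in a live state and Assumption 1 applies. Summing over $j$, we obtain

$$\mathbf Q(G_2)\le\frac{eJ}{p^3\alpha}\,W. \tag{15}$$

**Part IV: Conclusion.** Eqs. (11), (12) and (15) give $0.113\le 11eJW/(p^3\alpha)$. Since $11e/0.113<270$ and $J\le6+\log(1/(p\alpha))$, we have $W\ge\alpha/K(\alpha)$. The statement about the diameter follows from Lemma 1. $\square$

### A.2 Proof of Theorem 2

It remains to prove the following lemma.

**Lemma 4.** *Under the hypotheses of part 2 of Theorem 2, some stationary randomized policy $\pi$ has $\mathrm{EVaR}_\alpha(\pi)\ge\mathrm{EVaR}^*_\alpha-2D$.*

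*Proof.* For a stationary policy $\pi$, the matrix

$$M_\pi(s,s')=\sum_{a,r}\pi(a|s)P(r,s'|s,a)e^{\beta r}$$

is irreducible. Let $\Lambda_\pi(\beta)$ be the logarithm of its Perron root. It is smooth in $(\pi,\beta)$, convex in $\beta$, and zero at $\beta=0$. Let $\Lambda(\beta)$ be its maximum over deterministic stationary policies. Define

$$F_\pi(\beta)=\frac{T\Lambda_\pi(\beta)+\rho}{\beta},\qquad F^*=\inf_{\beta>0}\frac{T\Lambda(\beta)+\rho}{\beta}.$$

*Optimality equation.* We first recall the argument of Howard & Matheson (1972). For an irreducible nonnegative matrix $M$ and a positive vector $v$, the relations $Mv\ge\lambda v$ and $Mv\ne\lambda v$ force the Perron root to exceed $\lambda$. The analogous statement holds with the inequalities reversed. Let $v$ be the right Perron vector of a deterministic policy that attains $\Lambda(\beta)$. Changing that policy at one state cannot increase its root, so

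$$\sum_{r,s'}P(r,s'|s,a)e^{\beta r}v(s')\le e^{\Lambda(\beta)}v(s)\qquad\text{for all }s,a. \tag{16}$$

It follows that $\Lambda_\pi(\beta)=\Lambda(\beta)$ exactly when $\pi$ uses only actions that attain equality in (16). The set $\Pi_\beta$ of such stationary policies is therefore convex.

*Comparison with the finite horizon.* Iterating (16) gives $V_0(s)\le T\Lambda(\beta)$ at a state $s$ that minimizes $v$. From $s$, travel to $s_0$ and then act optimally. Eq. (2) and Jensen's inequality give $V_0(s)\ge V_0(s_0)-\beta D$. By Eq. (4),

$$\mathrm{EVaR}^*_\alpha\le F^*+D.$$

For a stationary $\pi$, some row of the matrix power $(M_\pi)^T$ has sum at least $e^{T\Lambda_\pi(\beta)}$. Waiting for the chain to hit the corresponding state gives, in the same way, $\log\mathbb E^\pi[e^{\beta R}]\ge T\Lambda_\pi(\beta)-\beta D$. Hence

$$\mathrm{EVaR}_\alpha(\pi)\ge\inf_{\beta>0} F_\pi(\beta)-D.$$

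It suffices to find $\pi$ with $\inf_\beta F_\pi(\beta)\ge F^*$.

*Choice of the policy.* The function $\beta^2F_\pi'(\beta)=T(\beta\Lambda_\pi'-\Lambda_\pi)-\rho$ is nondecreasing and tends to $-\rho$ as $\beta\downarrow0$. Let $I^+$ be the set of $\beta>0$ for which some deterministic $\pi\in\Pi_\beta$ has $F'_\pi(\beta)\ge0$. Define $I^-$ likewise, with $F'_\pi(\beta)\le0$. These sets are closed in $(0,\infty)$ and cover it, and $I^-$ contains all small $\beta$.

If $I^+$ is nonempty, the two sets share a point $\beta$. A convex combination $\pi\in\Pi_\beta$ of the two corresponding policies then has $F'_\pi(\beta)=0$. Thus $\inf F_\pi=F_\pi(\beta)\ge F^*$.

If $I^+$ is empty, choose a deterministic $\pi$ that belongs to $\Pi_{\beta_i}$ along a sequence $\beta_i\to\infty$. Since $F'_\pi(\beta_i)<0$ for every $i$, the function $F_\pi$ is decreasing everywhere. Thus $\inf F_\pi=\lim_iF_\pi(\beta_i)\ge F^*$. $\square$

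### A.3 Proof of Theorem 3, Part 2

**The environment.** Fix an integer $m>2h/\epsilon$, and let $\lambda\ge3$ be an integer. There are $m$ machines, which take turns in cyclic order. Machine $i$ works in periods consisting of $\lambda^i$ of its own turns. It *gambles* during the first $U$ turns of a period and *idles* during the rest. At the end of each period, it draws the next $U$ uniformly from $\{1,\dots,\lambda^i\}$. An idle turn pays $\frac12$. A gamble pays $1$ with probability $1/(1+\lambda)$, and $0$ otherwise.

The state records whose turn it is, together with each machine's value of $U$ and position in its period. Initially, all machines are at the start of a period. The action *run* plays the next turn. The agent may instead *jump* to any state for reward $0$, so the diameter is one.

Call the sum of $2r_t-1$ over a set of steps their *excess*. The expectation of $\lambda^{2r-1}$ is $1$ for a run and $1/\lambda$ for a jump. Let $\mathbb Q$ be the law of the policy that always runs, reweighted by $\lambda^{\text{excess}}$. Under $\mathbb Q$, the states evolve as before, and gambles independently pay $1$ with probability $\lambda/(1+\lambda)$.

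**A local bound.** Let $n_i=2m(\lambda+\dots+\lambda^i)$, so that $n_0=0$ and $n_i\le4m\lambda^i$. Define

$$a_i=\sup\ \lambda^x\,\mathbb P(\text{the excess of the first }n_i\text{ steps equals }x),$$

where the supremum is over integers $x$, initial states and policies. Clearly $a_0=1$. We claim that

$$a_i\le\frac{19m}\lambda\,a_{i-1}\qquad\text{for }1\le i\le m. \tag{17}$$

Let $Z$ be the excess of the first $2m\lambda^i$ steps, and let $N$ be the number of jumps among them. Conditioning on these steps bounds the expression in the supremum by

$$a_{i-1}\,\mathbb E\big[\lambda^Z\,\mathbf 1\{|x-Z|\le n_{i-1}\}\big].$$

Since $\mathbb E[\lambda^{Z+N}]=1$, the event $N\ge1$ contributes at most $1/\lambda$ to this expectation. A trajectory without jumps is at least as likely under the policy that always runs as under any other policy. So the event $N=0$ contributes at most $\mathbb Q(|x-Z|\le n_{i-1})$.

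Under $\mathbb Q$, machine $i$ has $2\lambda^i$ turns during these steps. They include a complete period whose $U$ is freshly drawn. The timing of this period is determined by the initial state. Its excess is independent of the rest of $Z$ and is distributed as $S_U$, where $S$ is a $\pm1$ random walk with drift $(\lambda-1)/(\lambda+1)\ge\frac12$.

The expected number of visits of this walk to any point is at most the reciprocal of its drift. Hence $\mathbb Q(S_U=z)\le2\lambda^{-i}$ for every $z$, and

$$\mathbb Q(|x-Z|\le n_{i-1})\le2(2n_{i-1}+1)\lambda^{-i}\le\frac{16m+2}\lambda.$$

Adding the two contributions proves (17).

**The risk level.** Take $T=n_m$ and let $X=2R-T$ be the total excess. Put $\bar x=\mathbb E_{\mathbb Q}[X]$ and $\alpha=\lambda^{-\bar x}$. The first turn is a gamble, so $\bar x\ge\frac12$, and $\alpha\to0$ as $\lambda\to\infty$. The divergence of $\mathbb Q$ from the law of the policy that always runs is $\bar x\log\lambda=\rho$. By Eq. (1), $\mathrm{EVaR}^*_\alpha\ge(T+\bar x)/2$. Every policy therefore satisfies

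$$\mathbb P^\pi(R\ge\mathrm{EVaR}^*_\alpha-h)\le\mathbb P^\pi(X\ge\bar x-2h)\le a_m\sum_{x\ge\bar x-2h}\lambda^{-x}\le2(19m)^m\lambda^{2h-m}\,\alpha.$$

Finally, $\log(1/\alpha)\le4m\lambda^m\log\lambda$ and $m-2h>(1-\epsilon)m$. For all sufficiently large $\lambda$, the right-hand side is thus at most $\alpha/(\log(1/\alpha))^{1-\epsilon}$. $\square$
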